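# Faithful Decomposition of Sequential Functions into Local Rules Is Undecidable without Given Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling and Mortensen (2026) recover a feeding-faithful series of phonological rules from its composition when the number of rules and their finite-state structures are given. This paper asks whether a given transduction has any feeding-faithful decomposition into $k$-local rules. We prove that this is undecidable for every fixed $k\ge 51$. It remains so when the transduction is presented as a feeding-faithful series of six non-erasing rules, five of them $k$-local and one $(k+1)$-local. Hence the number of rules needed has no computable bound in the size of the composition. In contrast, a faithful series of $n$ non-erasing $k$-local rules composes to only $O(n^{k-1})$ states, and decomposability of non-erasing transductions is decidable for $k=2$.

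**Keywords:** decomposition learning, faithfulness, input strictly local functions, rule ordering, undecidability

## 1. Introduction

A rule-based phonological analysis explains a map from underlying to surface forms as an ordered series of simple rules. The map itself can be identified from data by algorithms such as OSTIA (Oncina et al., 1993). Finding the rules is a further problem, approached procedurally by Johnson (1984) and Belth (2023), and with identification guarantees for two factors by Hua and Jardine (2021).

Schilling and Mortensen (2026) extend such guarantees to series of any length. Their main condition, *feeding-faithfulness*, forbids a rule to rewrite the result of an earlier rule's change. Together with two witnessing conditions, it makes the decomposition unique once the number of rules and their structures are supplied.

This paper asks about existence. Suppose that we know the composition $F$, and require only that the rules be feeding-faithful and input strictly $k$-local (Chandlee et al., 2014). Can we tell whether such rules exist, and how many are needed?

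The question looks finite. Faithfulness leaves no room for intermediate symbols: each input character is either untouched or already in its final form. There are finitely many useful rules, and only their order and repetition remain to be chosen. Our main result (Theorem 6) is that the question is nevertheless undecidable. From a counter program we build six faithful rules, one of which reads one character too many. Removing that character of context takes as many rules as the program takes steps, to within five.

To our knowledge this existence question has not been studied. Chandlee et al. (2018) and Lambert and Heinz (2023) study the opposite direction, namely when compositions of local maps are local. Kari et al. (2020) show that a different factorization problem, realizing a cellular automaton by one sweep of a bijective block rule, is decidable.

The closest techniques come from cellular automata in which each cell changes boundedly often. These can simulate counter machines, and their cells have short histories (Ollinger and Theyssier, 2022). We borrow the latter observation for Theorem 4. In that literature the local rule is given. Here only the composition is given, so it must itself force every possible choice of rules to carry out the computation.

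Sections 2 and 3 define local rules and faithful series. Section 4 proves the two positive results. Section 5 encodes a counter program in a transduction, and Sections 6 and 7 prove the encoding correct. Section 8 draws consequences for learning, and Section 9 concludes.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A *rule* is a total initial-empty sequential transduction $f:\Sigma^*\to\Sigma^*$. That is, it is computed by a deterministic finite transducer that emits a string at each input letter and nothing at either end. Its *tails* $f_u$ are defined by $f(uv)=f(u)f_u(v)$, and they are the states of its canonical transducer. If $H$ is another rule, then $(H\circ f)_u=H_{f(u)}\circ f_u$. A rule is *non-erasing* if $f_u(\sigma)\ne\lambda$ for all strings $u$ and letters $\sigma$.

Fix $k\ge2$. The *window* ending at a position of a string consists of the last $k$ letters up to and including that position, or the whole prefix if it is shorter. A rule is *$k$-local* if $f_u(\sigma)$ depends only on the window at the end of $u\sigma$. The rule *uses* that window if $f_u(\sigma)\neq\sigma$. A non-erasing $k$-local rule followed by an $l$-local rule is $(k+l-1)$-local.

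We list a series $f_1,\dots,f_n$ in order of application, so its composition is $f_n\circ\dots\circ f_1$.

## 3. Faithful Series of Local Rules

We call the positions of an input *cells*. The *content* of the last cell of a prefix $u\sigma$ after $t$ rules is $(f_t\circ\dots\circ f_1)_u(\sigma)$. Each intermediate string is the concatenation of the contents. A rule *changes* a cell if it replaces some letter of the cell's content by a different string.

**Definition 1 (faithful series)** *A series is* faithful *if no cell of any input is changed by more than one rule. A* $k$-decomposition *of $F$ is a faithful series of $k$-local rules whose composition is $F$.*

Schilling and Mortensen call $H$ *feeding-faithful to* $f$ if, whenever $f_u(\sigma)\ne\sigma$, the rule $H$ maps each letter of $f_u(\sigma)$ to itself while reading $f(u\sigma)$. Their condition on a series is that $f_n\circ\dots\circ f_{i+1}$ be feeding-faithful to $f_i$ for every $i$. We call such a series *feeding-faithful*.

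**Lemma 2** *A series is feeding-faithful if and only if every final segment $f_i,\dots,f_n$ is faithful.*

**Proof** The backward direction is immediate. For the forward direction, suppose that $f_i$ changes a cell, and that $f_j$ is the first later rule to change a letter $\gamma$ of the result, say to $v\ne\gamma$. The condition at $j$ makes the final image of $\gamma$ equal to $v$. The condition at $i$ makes it equal to $\gamma$, a contradiction. ■

Our main theorem holds for both notions. Its lower bound assumes only faithfulness, and its constructions are feeding-faithful.

Given $F$, the *target* of the last cell of $u\sigma$ is $F_u(\sigma)$. The cell is *static* if its target is $\sigma$.

**Lemma 3 (blocking)** *In a $k$-decomposition of $F$, a changed cell holds its target, and a static cell never changes. The rule $f_t$ does not use a window $w$ if, just before $f_t$, the window $w$ ends at a static cell, or at two unchanged cells with different targets. These cells may belong to different inputs.*

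**Proof** A changed cell is never changed again, so its new content is its target. A rule that uses $w$ gives the same new content to every unchanged cell at which $w$ ends. ■

**Example 1** *Let $F$ replace $0$ by $1$ after $23$. The window $30$ ends at cells with different targets in $230$ and $330$, and all other cells of these inputs are static. So $F$ has no 2-decomposition.*

*Blocking can also arise along the way. Let $F$ replace $0$ by $1$ after $1$. Using the window $10$ turns $100$ into $110$. Now $10$ ends at a static cell, so it can never be used again.*

## 4. Bounding the Composition and Deciding the 2-Local Case

Without faithfulness, $n$ local rules can compose to exponentially many states. For example, $n$ copies of the rule that replaces each noninitial bit by the preceding bit must remember $n$ bits. Faithfulness prevents this.

**Theorem 4 (few states)** *Let $F$ be the composition of a faithful series of $n$ non-erasing $k$-local rules. Let $L$ be the number of triples $(t,\sigma,v)$ such that $f_t$ replaces $\sigma$ by $v\ne\sigma$ at some window. Then $F$ has at most $\sum_{j<k}(|\Sigma|+L)^j$ states. For fixed $k$ and $|\Sigma|\ge2$ this is $O(n^{k-1})$, and the exponent is optimal.*

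**Proof** Let the *history* of a cell be its letter if it never changes, and otherwise the triple describing its change. The history determines the content at all times. Contents are nonempty, so the histories of the last $k-1$ cells of $u$ determine the last $k-1$ letters of every intermediate string. (If $u$ is shorter, take all its cells.) They therefore determine the tail of every rule, and hence $F_u$. For fixed $k$ and $\Sigma$ we have $L=O(n)$.

For optimality, repeat $n$ times the rule that replaces $0$ by $1$ when the letter $k-1$ places earlier is $1$. This series is faithful. Consider continuing an input by zeros. In each residue class of positions modulo $k-1$, the number of these zeros that get replaced can be any of $0,\dots,n$, independently of the other classes. This gives $(n+1)^{k-1}$ tails. ■

For $k=2$ there is also a bound in the opposite direction.

**Theorem 5 (2-local rules)** *Given a transducer with state set $S$ for a non-erasing $F$, one can decide in polynomial space whether $F$ has a 2-decomposition. If it has one, it has one with at most $2^{(2|S||\Sigma|+1)^2}$ rules.*

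**Proof** Call a series of 2-local rules *sound* if it is faithful and every changed cell holds its target. Every initial segment of a decomposition is sound.

After a sound series, the *record* of a cell consists of the transducer state before it, its input letter, and whether it has been changed. The record determines the target and the content, which is nonempty. Give one extra record to a virtual cell before the input, and regard that cell as changed. Let $E$ be the set of pairs of records of adjacent cells, over all inputs.

Every window lies within two adjacent cells. Hence $E$ determines whether the series is a decomposition, and which rules can be soundly appended.

We claim that $E$ and the appended rule determine the next set. Take $(\rho_1,\rho_2)\in E$. This pair determines the new record of the second cell. If $\rho_1$ is changed, it stays the same. Otherwise its update depends on the preceding record $\rho_0$.

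In that case, every $\rho_0$ with $(\rho_0,\rho_1)\in E$ is possible. Take an input ending in cells with records $\rho_0,\rho_1$, and append the letter of $\rho_2$. The new cell has always had the letter of $\rho_1$ as its left neighbor, just as in any occurrence of $(\rho_1,\rho_2)$. So it has record $\rho_2$. This proves the claim.

Decomposability is thus reachability in a graph whose vertices are the sets $E$, which gives the length bound. Outputs on windows that do not occur are irrelevant, so we need only consider rules whose changes produce targets. Vertices and rules then have polynomial descriptions, and Savitch's (1970) theorem that NPSPACE equals PSPACE applies. ■

## 5. Encoding a Counter Program in a Transduction

From now on, fix $k\ge51$. The alphabet will depend on the program.

**Theorem 6 (undecidability)** *From a program $M$ (Definition 7) one can compute a feeding-faithful series of six non-erasing rules, five $k$-local and one $(k+1)$-local, whose composition $F$ has the following properties.*

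1. *If $M$ halts in $T$ moves, then $F$ has a feeding-faithful $k$-decomposition with $T+5$ rules.*
2. *If $F$ has a $k$-decomposition with $n$ rules, then $M$ halts in at most $n$ moves.*

*Hence it is undecidable whether a non-erasing strictly local transduction has a $k$-decomposition.*

**Definition 7 (program)** *A* program *is a finite directed graph without loops. Its vertices are* places *and its edges are* moves. *A start place $P_0$ has no in-move. Each counter has exactly one* increment *$x$, one* decrement *$y$, one* zero test *$z$, and one* audit *$\nu$. All other moves are* plain, *including a halting move $\omega$. We require the following.*

1. *The moves $y,z$ of a counter are the only out-moves of their common source, a* branch place. *The target of $\omega$ meets no other move. Every other place has exactly one out-move.*
2. *The move $\omega$ ends a* final path, *which contains all audits and otherwise only plain moves. Each inner place of this path has one in-move.*
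3. *Every place has at most two in-moves. If it has two, they are plain, and we call them $a,b$ in a fixed order.*
4. *Call the moves $x,y,z,\nu,\omega,a,b$* marked. *The source of a marked move $e$ has a single in-move $e'$, whose source has a single in-move $e''$. Both $e'$ and $e''$ are unmarked.*

*The* run *starts at $P_0$ with all counters zero. At a branch place it takes $y$ if the counter is positive and $z$ otherwise. Audits and plain moves do not affect the counters. The program halts if the run executes $\omega$.*

Halting is undecidable for programs (Appendix A). Below, the letters $x,y,z,\nu$ in one formula always belong to the same counter.

The transduction $F$ will be almost a homomorphism $h$. A few exceptional inputs block nearly all windows until the halting move has been used. In the meantime a decomposition can use one special window for each move. Using these in the wrong order permanently blocks a window that is needed later.

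**Letters.** The *active* letters are the moves and one *seed* $s_P$ for each place $P$. Write $s_0$ for $s_{P_0}$. Let $\Gamma$ consist of the active letters and $c,\#,\triangleright$. Let $\Sigma=\Gamma\cup\{d,g,\bot,\diamond\}$.

**Windows.** For each counter, define

$$
\begin{aligned}
\hat A&=ccc\,x'\,ccc\,x''\,ccc\triangleright ccc, & A&=\nu'\,c^{k-51}\,\#\,\hat A, & Z&=\#\,c^{11}\triangleright ccc\,z,\\
\hat B&=ccc\,y'\,ccc\,y''\triangleright ccc, & B&=\#\,\hat B, & N&=\#\,c^{24}\triangleright ccc\,\nu .
\end{aligned}
$$

The lengths are $15,\ k-34,\ 17$ in the first row and $12,\ 13,\ 30$ in the second.

For a place $P$, let $\pi_P$ be $\lambda$, $e$, or $a\,ccc\,b$, according as $P$ has no in-move, one in-move $e$, or two in-moves $a,b$.

Each active letter $e$ gets a window $W_e$ of length $k$. In the table, $c^*$ is padding to length $k$, and $\langle v\rangle$ denotes the last $k$ letters of $v$.

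| $e$ | $W_e$ |
|---|---|
| $x$ | $\hat A\,c^4\,B\,y\,A\,x$ |
| $y$ | $\hat B\,c^4\,A\,c^4\,B\,y$ |
| $z$ | $\hat B\,y\,A\,c^4\,Z$ |
| $\nu$ | $ccc\,A\,x\,N$ |
| $x'$ | $\langle\hat A\,c^4\,B\,y\,A\,c^4\,x'\rangle$ |
| $y'$ | $\langle\hat B\,c^4\,A\,c^4\,B\,c^4\,y'\rangle$ |
| $a$ | $ccc\,a'\,ccc\,b'\,c^*\triangleright ccc\,a$ |
| $b$ | $\langle W_a\,ccc\,b\rangle$ |
| any other move | $ccc\,\pi_{\mathrm{src}(e)}\,c^*\triangleright ccc\,e$ |
| a seed | $\#^{k-1}e$ |

For every move $e$ we have $W_e=ccc\,G_e$, where the *gadget* $G_e$ begins with $\pi_{\mathrm{src}(e)}$ and ends with $e$.

**Outputs.** If $P$ has no in-move, let $C_P=c^{k-1}$. Otherwise let $C_P$ be $W_e$ without its last letter, where $e$ is the first letter of $\pi_P$. Put

$$h(x)=h(y)=c^4,\qquad h(s_P)=\bot C_P,\qquad h(e)=\bot C_{\mathrm{src}(e)}\ \text{ for all other moves } e.$$

The definitions give three properties.

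- **(H1)** Every $h(e)$ ends in $\triangleright ccc$ or $cccc$. Any $\bot$ in it is its first letter and is followed by exactly $k-1$ letters of $\Gamma$, none of them a seed.
- **(H2)** For a move $e$, replacing the last letter of $W_e$ by $h(e)$ gives a string ending in $C_{\mathrm{src}(e)}$.
- **(H3)** In $C_P\pi_P$, the window of each in-move of $P$ ends at that move's letter in $\pi_P$.

For a set $R$ of active letters, let $[R]$ be the rule that replaces $e$ by $h(e)$ at the end of $W_e$, for each $e\in R$. A cell so replaced *fires*.

**The six rules.** $F$ is the composition of the following series.

1. $\texttt{clean}$ replaces the last letter of a window by $\bot$ if the window ends in a pattern from the table below, ends in none of that pattern's licenses, and has no $g$ before its last letter.
2. $\texttt{seed}$ is $[R]$, where $R$ is the set of all seeds.
3. $\texttt{open}_1$ replaces the last letter of $s\,g^{k-2}c$ by $\bot$, for each seed $s$.
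4. $\texttt{shortcut}$ fires $\omega$ at the end of $c\,W_\omega$. This is the $(k+1)$-local rule.
5. $\texttt{open}_2$ replaces the last letter of $\omega\,g^{k-2}\sigma$, for each $\sigma\in\Gamma$, by $\diamond$ if $\sigma=c$ and by $\bot$ otherwise.
6. $\texttt{finish}$ replaces an active letter $e$ by $h(e)$ if its window contains neither $\bot$ nor $\diamond$. It also does so if $e$ is a move and its window is $\diamond cc\,G_e$. Finally, it replaces the last letter of $c\,d^{k-1}$ by $\bot$.

| | Pattern | Licenses |
|---|---|---|
| (C1) | $e\,d$, for a move $e$ | $p\,G_e\,d$ for a move $p$ with $\mathrm{src}(p)=\mathrm{src}(e)$; $\ s_{\mathrm{src}(e)}G_e\,d$ if $\mathrm{src}(e)\ne P_0$; $\ yAxZd$ if $e=z$; $\ yAxNd$ if $e=\nu$ |
| (C2) | $x\,\#$ | $xByAx\#$; $\ s_{\mathrm{tgt}(y)}\,yAx\#$; $\ \sigma Ax\#$ for a letter $\sigma\ne y$ |
| (C3) | $p\,p'c$, for $p\in\{x,y\}$ | $p'\,G_p\,p'c$ |
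| (C4) | $\omega\,g$ | $\triangleright\,\omega\,g$; $\ s_0G_\omega\,g$ |

Gadgets contain copies of other moves' letters. The next lemma shows that these do not fire by accident.

**Lemma 8 (gadgets)** *Consider an occurrence of $G_e$ in any string.*

1. *If it directly follows an active letter, and it is not a gadget $G_\nu$ following $y$, then no move window ends in it.*
2. *If it directly follows $\triangleright ccc$ or $cccc$, then a move window can end in it only at its last letter or within its prefix $\pi_{\mathrm{src}(e)}$.*

**Proof** The window of a move $q$ ends in $\triangleright c^7q$ if $q$ is some $x'$ or $y'$. It ends in $\triangleright ccc\,a\,ccc\,b$ if $q=b$, and in $\triangleright ccc\,q$ otherwise.

Consider the active letters of $G_e$ that are neither last nor in $\pi_{\mathrm{src}(e)}$. Those coming from $\hat A$ or $\hat B$ follow $\#ccc$, $x'ccc$, or $y'ccc$. A letter $\nu'$ follows $y$ or $c^7$. The letter $b'$ in $G_a$ follows $a'ccc$. None of these has the required ending.

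Five occurrences remain: $y$ in $G_x$, $G_{x'}$, and $G_z$; $x$ in $G_\nu$; and $a$ in $G_b$. For a move window to end there, the gadget would have to follow $\#ccc$, $x'ccc$, $\#ccc$, $y$, and $a'ccc$, respectively. Both hypotheses exclude this, and part 2 follows.

For part 1 it remains to consider the last letter and the letters of $\pi_{\mathrm{src}(e)}$. A move window ending at any of these needs a $c$ directly before the gadget. ■

Counters are represented on *tapes*. The tape of length $m\ge1$ for a counter is

$$\#^{k-1}\,s_{\mathrm{tgt}(y)}\,(yAxB)^{m-1}\,yAx .$$

Number its $x$-cells $x_1,\dots,x_m$ and its $y$-cells $y_1,\dots,y_m$.

**Lemma 9 (tapes)** *Suppose that the seed of a tape has fired and its other cells are unchanged. Apply rules $[\{e\}]$ for a sequence of moves with $i$ occurrences of $x$ and $j$ of $y$, in which no prefix has more $y$'s than $x$'s.*

1. *The cells that fire are exactly the $x_l$ with $l\le i$ and the $y_l$ with $l\le j$.*
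2. *If $i=j=m-1$ and the next rule is $[R]$ with $y\in R$ and $x\notin R$, then $y_m$ fires. The final $Ax$ then stays unchanged under all further rules $[R']$.*

**Proof** As in Lemma 8, no letter of $A$ or $B$ ever has the ending of a move window. The seed's output is $\bot\hat Bc^4Ac^4B$. So $W_x$ ends at an unchanged $x_l$ exactly when $y_l$ has not fired and either $l=1$ or $x_{l-1}$ has fired. Likewise, $W_y$ ends at an unchanged $y_l$ exactly when $l=1$ or both $x_{l-1}$ and $y_{l-1}$ have fired. Part 1 follows by induction on the sequence, and part 2 follows from the same two criteria. ■

## 6. Building a Decomposition from a Halting Run

A *middle* is either the single rule $\texttt{shortcut}$ or, if $M$ halts with run $e_1,\dots,e_T$, the series $[\{e_1\}],\dots,[\{e_T\}]$. This section studies the series

$$\texttt{clean},\ \texttt{seed},\ \texttt{open}_1,\ \text{middle},\ \texttt{open}_2,\ \texttt{finish}. \tag{1}$$

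We show that it is feeding-faithful and that both middles give the same composition.

**Lemma 10** *Series (1) is feeding-faithful.*

**Proof** By Lemma 2, it suffices to run a final segment on any string and exclude a first change to a letter produced by an earlier change. Changes produce no seed, $d$, or $g$, and the letters $\bot,\diamond$ are never replaced. A produced active letter has $\bot$ in its window, so the middle and $\texttt{finish}$ leave it alone.

The two opening rules replace only letters of $\Gamma$ that follow $g$. Among produced letters, this could only be the first letter of $h(x)$ or $h(y)$. But that letter followed $c$ when its cell fired, and no change produces $g$. ■

Call a cell a *blot* if, after the first three rules, its content is one of the single letters $g,\bot,\diamond$. Every input $g$ is a blot.

**Lemma 11 (firing)** *Suppose that cell $i$, with letter $e$, fires in series (1).*

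1. *None of the $k-1$ cells before $i$ is a blot.*
2. *Suppose that $e$ is a move, and that the input letters of cells $j,\dots,i$ spell a proper suffix of $W_e$. Then these cells are unchanged just before $i$ fires. If the input letter of cell $j-1$ differs from the corresponding letter of $W_e$, then the latter is $c$ and cell $j-1$ fired earlier.*

**Proof** Part 1 is clear for seeds. For moves, use induction on time. Let $j$ be the nearest previously fired cell among the $k-1$ cells before $i$, if there is one. The cells after $j$, or all $k-1$ cells if there is none, hold single letters of $W_e$ and so are not blots. The cells before $j$ are covered by the induction hypothesis.

For part 2, take the rightmost changed cell among $j,\dots,i-1$. The last letter of its content occupies the cell's original position in the window. That letter is $\bot$, or it is $c$ where $W_e$ has an active letter. Both are impossible, so no such cell exists. In the second claim, cell $j-1$ must have changed. It does not hold $\bot$, so it has fired and ends in $c$. ■

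The purpose of $\texttt{clean}$ is to make the next two lemmas hold on all inputs, however ill-formed.

**Lemma 12 (recognizing tapes)** *During the middle, suppose that an $x$-cell is followed by a cell holding $\#$. Suppose that the $x$-cell has fired, or that it ends an input factor $yAx$ in which $y$ has fired and $Ax$ is unchanged. Then it ends an input factor that is a tape, with a fired seed and no blots.*

**Proof** We use induction on the position. By Lemma 11(1), there is no input $g$ among the $k-1$ cells before the $\#$. Since the $\#$ survived $\texttt{clean}$, it has a license (C2). The third license is excluded by Lemma 11(2) in the first case, and by hypothesis in the second.

Apply Lemma 11(2) to the fired $x$ or $y$. It shows that the first cell of the license has fired and that no blots intervene. If that cell is the seed, we are done. Otherwise it is an earlier $x$-cell followed by $\#$, and the induction hypothesis applies. ■

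**Lemma 13 (safety)** *The following hold for either middle and every input.*

1. *No move cell followed by a cell holding $d$ fires.*
2. *An $\omega$-cell followed by a cell holding $g$ fires if and only if it ends an input factor $s_0G_\omega$ whose seed has fired.*

**Proof** For part 1, suppose that such a cell fires. Let $e$ be its letter and $P=\mathrm{src}(e)$. By Lemma 11(1), the $d$ has a license (C1).

First let the middle be $\texttt{shortcut}$. Then $e=\omega$. By Lemma 11(2), the gadget $G_\omega$ is unchanged and follows the output $\bot C_P$. This output ends in $\triangleright ccc$, whereas $\texttt{shortcut}$ requires $cccc$.

Now let the middle follow the run. If the license is $yAxZd$, then its $x$ has fired by Lemma 11(2), and its $y$ has not, since $W_z$ contains that $y$. If the license is $yAxNd$, then its $y$ has fired and its $Ax$ is unchanged. In both cases Lemmas 12 and 9 apply. In the first, the run executes $z$ while the counter is positive. In the second, it has executed more decrements than increments. Both are impossible.

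The remaining licenses have the form $p\,G_e\,d$. Here $p$ is an out-move of $P$, or $p=s_P$ and $P\ne P_0$. By Lemma 11(2), the $p$-cell fires before the $e$-cell, and $G_e$ is unchanged until the $e$-cell fires. Strictly between these two times, the run executes an in-move of $P$. Let $q$ be the first one.

We claim that the string before $G_e$ ends in $C_P$ when $q$ is executed. This is immediate if $h(p)=\bot C_P$. Otherwise $p\in\{x,y\}$ and $q=p'$, and $G_e$ begins with $p'c$. By Lemma 11(1), that $c$ has the license (C3), so the $p$-cell ends an input factor $p'G_p$. By Lemma 11(2), when the $p$-cell fired, this $G_p$ was unchanged and followed a fired cell. Windows look only to the left, so Lemma 8(2) keeps the rest of $G_p$ unchanged until $p'$ is executed. The claim follows from (H2).

By (H3), executing $q$ now fires a cell in the prefix $\pi_P$ of $G_e$. This is a contradiction.

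For part 2, suppose that the $\omega$-cell fires. Then the $g$ has a license (C4). Lemma 11(2) excludes $\triangleright\omega g$, and shows that the seed in $s_0G_\omega g$ has fired.

Conversely, suppose that the seed of a factor $s_0G_\omega$ fires. The first three rules leave $G_\omega$ unchanged, and it then follows $cccc$. Its only other active letter is $\omega'$, which cannot fire there. So either middle fires the $\omega$-cell. ■

**Lemma 14** *Series (1) has composition $F$ for either middle.*

**Proof** Fix an input. The first three rules do not depend on the middle. A cell following $g$ cannot fire, by Lemma 11(1). Together with Lemma 13(2), this shows that $\texttt{open}_2$ makes the same changes after either middle. By Lemma 13(1), $\texttt{finish}$ replaces the same letters $d$.

It remains to consider a cell $i$ with an active letter $e$ that is not changed by the first three rules or by $\texttt{open}_2$. Call a cell a *stop* if it holds the single letter $\bot$ or $\diamond$ after $\texttt{open}_2$. The stops are the same for both middles.

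Suppose that none of the $k-1$ cells before $i$ is a stop. Then $i$ either fires or, by (H1), is replaced by $\texttt{finish}$. Its final content is $h(e)$.

Otherwise, let $j$ be the nearest stop before $i$. Either $j$ is a blot, or $j$ was changed by $\texttt{open}_2$ and $j-1$ is a blot. So the cells strictly between $j$ and $i$ never fire. If $i$ fires in neither middle, $\texttt{finish}$ therefore treats it alike in both.

If $i$ fires in one middle, Lemma 11(1) shows that $i=j+k-1$ and that $j$ was changed by $\texttt{open}_2$. Thus cells $j,\dots,i$ spell $W_e$ at the start of the middle. If $i$ does not fire in the other middle, these cells spell $\diamond cc\,G_e$ after $\texttt{open}_2$. Then $\texttt{finish}$ produces $h(e)$ there as well. ■

Lemmas 10 and 14 prove part 1 of Theorem 6.

## 7. Recovering a Halting Run from a Decomposition

Let $f_1,\dots,f_n$ be any $k$-decomposition of $F$. The last cell of the input

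$$u_0=\#^{k-1}s_0\,G_\omega$$

has target $h(\omega)$, so some rule $f_\tau$ changes it. We will read the run of $M$ off the rules $f_1,\dots,f_\tau$.

Call a window *forbidden* if it is $c\,d^{k-1}$, or if it lies in $\Gamma^k$, ends in an active letter $e$, and differs from $W_e$.

**Lemma 15 (forcing)** *Let $t\le\tau$.*

1. *The rule $f_t$ uses no forbidden window.*
2. *If $f_t$ uses a move window, then every seed window was used by an earlier rule.*

**Proof** For each forbidden $w$, with first letter $\sigma$, consider the inputs

$$I_w=\triangleright^{k-1}\,\omega\,g^{k-2}\,w\qquad\text{and}\qquad J_w=u_0\,g^{k-2}\,\sigma .$$

We compute their targets from the six rules. In $I_w$ the first four rules do nothing. Then $\texttt{open}_2$ replaces $\sigma$ by $\bot$ or $\diamond$, which keeps $\texttt{finish}$ from changing the rest of $w$. So only the displayed $\omega$ and the first cell of $w$ are non-static. In $J_w$, the rule $\texttt{shortcut}$ removes $\omega$ before $\texttt{open}_2$. So the $g$'s are static, and the last cell has target $\sigma$ or $h(\sigma)$.

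We show by induction on $t\le\tau$ that, just before $f_t$, every $I_w$ and the last $k$ cells of every $J_w$ are unchanged. Suppose this holds at $t$. Each forbidden $w$ ends at a static cell of $I_w$, so $f_t$ does not use it (Lemma 3). In particular, $f_t$ does not use $\triangleright^{k-1}\omega$. Nor does it use $\omega g^{k-2}\sigma$, which ends at unchanged cells with different targets in $I_w$ and $J_w$. If $t<\tau$, the last cell of $u_0$ also stays unchanged. This completes the induction and proves part 1.

For part 2, take a seed $s$ and a move $e$, and consider

$$I=\triangleright^{k-1}\,s\,g^{k-2}\,W_e\qquad\text{and}\qquad J=\#^{k-1}\,s\,g^{k-2}\,c .$$

In $I$, the only non-static cells are $s$ and the first cell of $W_e$, which $\texttt{open}_1$ replaces by $\bot$. In $J$, only $s$ is non-static, because it fires before $\texttt{open}_1$.

Suppose that no rule before $f_t$ uses $W_s$. Then those rules leave $J$ unchanged, so none of them uses $s\,g^{k-2}c$. By part 1, none uses $\triangleright^{k-1}s$. Hence $I$ is unchanged just before $f_t$. Its last cell is static, so $f_t$ does not use $W_e$. ■

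For $t\le\tau$, let $R_t$ be the set of moves whose windows $f_t$ uses.

A *test* is an input $\#^{k-1}s\,v\,d^{k-1}$ that $\texttt{clean}$ leaves unchanged, where $s$ is a seed, and $v\in\Gamma^*$ contains no seed and ends in a move. The last cell of $v$ is its *trap*.

**Lemma 16 (tests)** *In a test, the seed fires before the first nonempty $R_t$, and thereafter $f_t$ acts as $[R_t]$ for $t\le\tau$. The trap does not fire at any time $t\le\tau$. Moreover, $\omega\in R_\tau$.*

**Proof** In a test, each active letter $e$ has target $h(e)$. All other cells are static; for the last $d$ this uses Lemma 13(1). By (H1), the window at an unchanged active cell always lies in $\Gamma^k$. The first assertion now follows from Lemmas 3 and 15. The same reasoning applies to $u_0$ and gives $\omega\in R_\tau$.

If the trap fires by time $\tau$, then $c\,d^{k-1}$ ends at a static cell from then on. No later rule uses this window, and by Lemma 15 no rule up to $f_\tau$ does. But in the input $c\,d^{k-1}$, the last cell is the only non-static one. So some rule must use this window, a contradiction. ■

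**Lemma 17** *$M$ halts in at most $\tau$ moves.*

**Proof** We begin with a fact about first occurrences.

$(*)$ If $q\in R_t$ and $Q=\mathrm{src}(q)\ne P_0$, then some $R_j$ with $j<t$ contains an in-move of $Q$.

Indeed, $\#^{k-1}s_QG_q\,d^{k-1}$ is a test. Without such an in-move, Lemma 8(2) shows that its trap fires by time $t$.

Now suppose that the nonempty sets among $R_1,\dots,R_{t-1}$ are $\{e_1\},\dots,\{e_l\}$, in that order, where $e_1,\dots,e_l$ is an initial part of the run not containing $\omega$. Let $P$ be the place reached. We show that $R_t$ is empty or consists of the next move of the run. Since $\omega\in R_\tau$, the lemma then follows by induction on $t\le\tau$.

*Every move in $R_t$ leaves $P$.* Suppose that $q\in R_t$ has source $Q\ne P$. By $(*)$ the run has visited $Q$, so it has also left $Q$. Let $e_i$ be its last move out of $Q$ so far. None of $e_{i+1},\dots,e_l$ enters $Q$. Consider

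$$\#^{k-1}s_0\,G_{e_1}\cdots G_{e_i}\,G_q\,d^{k-1}.$$

This input is a test:

- Its first $d$ has the license $e_iG_q\,d$.
- The pattern $x\#$ occurs only inside gadgets $G_\nu$. These follow $\nu'$ or $\nu$, so the third license (C2) applies.
- A pattern (C3) can occur only at the start of $G_q$, with $p=e_i$. It is licensed because then $e_{i-1}=p'$.

By Lemma 8(1), each gadget stays unchanged until the cell before it has fired. Hence the last cells of $G_{e_1},\dots,G_{e_i}$ fire in turn, at the times of $e_1,\dots,e_i$. After that, no in-move of $Q$ occurs before time $t$. By Lemma 8(2), the trap fires by time $t$, contradicting Lemma 16.

This settles the case in which $P$ is not a branch place. So let $P$ have out-moves $y,z$, and let $i$ be the number of increments of their counter so far.

*If the counter is positive, then $z\notin R_t$.* The tape of length $i$ followed by $Z\,d^{k-1}$ is a test. By Lemma 9(1), its last $x$ has fired and its last $y$ has not. The window at its trap is therefore $W_z$, so Lemma 16 gives $z\notin R_t$.

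*If the counter is zero, then $y\notin R_t$.* Suppose otherwise. The tape of length $i+1$ followed by $N\,d^{k-1}$ is a test. We know that $R_t\subseteq\{y,z\}$. So by Lemma 9(2), the window at its trap is $W_\nu$ from just after time $t$ through time $\tau$.

Apply $(*)$ backward along the final path, starting from $\omega\in R_\tau$. This gives $\nu\in R_j$ for some $j\le\tau$. The run is still at a branch place, so it has not entered the final path, and hence $j>t$. The trap fires at time $j$, a contradiction. ■

Since $\tau\le n$, Lemma 17 proves part 2 of Theorem 6 and completes its proof.

## 8. Consequences for Learning and Rule Ordering

Let $\|F\|$ be the size of the canonical transducer for $F$. A *learner* is a total computable map from an alphabet and a finite sample to a series of rules. A sample of $F$ is *sufficient* if the learner returns a $k$-decomposition of $F$ on every sample of $F$ that contains it.

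**Corollary 18** *Let $k\ge51$ and let $\varphi$ be a computable function.*

1. *Some $k$-decomposable $F$ needs more than $\varphi(\|F\|)$ rules.*
2. *For every learner, some $k$-decomposable $F$ has no sufficient sample whose inputs all have length at most $\varphi(\|F\|)$.*

**Proof** Let $F$ be built from $M$ as in Theorem 6. If part 1 failed, a halting $M$ would halt within $\varphi(\|F\|)$ moves. If part 2 failed, we could run the learner on all pairs $(u,F(u))$ with $|u|\le\varphi(\|F\|)$. A halting $M$ would then halt within as many moves as the learner returns rules. Either bound would decide halting. ■

Thus the number of rules bounds the size of the composition polynomially (Theorem 4), while the size of the composition gives no computable bound on the number of rules. If the number of rules is supplied, existence is decidable by finite search, since every change may be assumed to produce a target. The structural information assumed by Schilling and Mortensen therefore does more than select among decompositions: it also bounds the search for one.

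In phonological terms, the obstacle in Lemma 16 is counterfeeding. A change creates the context for another process at a position where that process must not apply. Feeding-faithfulness permits this interaction, because it restricts which letters a rule may rewrite and leaves its context free. Our transductions are artificial, so the result concerns the formal class and makes no claim about attested grammars.

## 9. Conclusion

This paper asked when a sequential function splits into a feeding-faithful series of local rules. For non-erasing functions, faithful decomposability is decidable with windows of length two and undecidable with windows of any fixed length from 51 on. In the latter case, shortening one context by one character can turn six rules into a series whose length has no computable bound.

The constant 51 is not optimized, and the cases $3\le k\le50$ remain open. Our construction uses insertion and an alphabet that grows with the program, so letter-to-letter functions and fixed alphabets also remain open. We have not imposed the witnessing conditions, which serve to make decompositions unique. It would be useful to know whether they also make existence decidable.

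## References

Caleb A. Belth. A learning-based account of local phonological processes. *Phonology*, 40:1–33, 2023.

Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–503, 2014.

Jane Chandlee, Jeffrey Heinz, and Adam Jardine. Input strictly local opaque maps. *Phonology*, 35(2):171–205, 2018.

Wenyue Hua and Adam Jardine. Learning input strictly local functions from their composition. In *Proceedings of the 15th International Conference on Grammatical Inference*, PMLR 153, pages 47–65, 2021.

Mark Johnson. A discovery procedure for certain phonological rules. In *Proceedings of COLING/ACL*, 1984.

Jarkko Kari, Ville Salo, and Thomas Worsch. Sequentializing cellular automata. *Natural Computing*, 19, 2020. arXiv:1802.06668.

Dakotah Lambert and Jeffrey Heinz. An algebraic characterization of total input strictly local functions. In *Proceedings of the Society for Computation in Linguistics*, 2023.

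Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

MIT Hardness Group, Erik D. Demaine, et al. You can't solve these Super Mario Bros. levels: Undecidable Mario games. arXiv:2405.10546, 2024.

Nicolas Ollinger and Guillaume Theyssier. Freezing, bounded-change and convergent cellular automata. *Discrete Mathematics and Theoretical Computer Science*, 24(1), 2022. arXiv:1908.06751.

José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458, 1993.

Walter J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

William Schilling and David R. Mortensen. Linguistic faithfulness enables decomposition learning of sequential functions from given structure. 2026.

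## Appendix A. Undecidability of Halting for Programs

A counter machine has increment instructions, test instructions, and a halt instruction. A test decrements a positive counter and takes one exit, or finds the counter zero and takes the other. Whether such a machine halts from zero counters is undecidable (Minsky, 1967).

We first arrange that each counter has exactly one increment and one test. The idea of storing return addresses in extra counters also appears in the gadget simulations of MIT Hardness Group et al. (2024).

Give each original counter one shared increment and one shared test. A *dispatcher* is a chain of tests on new counters. It stops at the first positive one, which it decrements.

For an increment instruction $j$, add a counter $\phi_j$. Replace $j$ by an increment of $\phi_j$ and a jump to the shared increment. Follow the shared increment by a dispatcher that finds $\phi_j$ and jumps to the successor of $j$.

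For a test instruction $j$, add counters $\phi_j^0,\phi_j^1,\psi_j^0,\psi_j^1$. Replace $j$ by increments of $\phi_j^0$ and $\phi_j^1$ and a jump to the shared test. Outcome $i\in\{0,1\}$ of the shared test leads to a dispatcher $D_i$ over the counters $\phi_j^i$. On finding $\phi_j^i$, test $\psi_j^{1-i}$.

- If it is zero, increment $\psi_j^i$ and jump to $D_{1-i}$.
- If it is positive, jump to the successor of $j$ for outcome $1-i$.

After outcome $i$, the machine thus clears $\phi_j^i$, sets $\psi_j^i$, clears $\phi_j^{1-i}$, clears $\psi_j^i$, and takes the exit for $i$. All new counters are zero again, and each has one increment and one test. Exits that are never taken may lead anywhere.

Finally, view the instructions as moves. Add a fresh start place, and attach at the halt instruction a final path containing the audits and $\omega$. Subdivide any loops. Route multiple in-moves through binary trees of plain moves. Then replace the source of each marked move by a path of two new plain moves. The result satisfies Definition 7 and halts exactly when the original machine does.
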